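# Long-tail Detection with Duplicates: The Exact Limits of Optimizing Average Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detection benchmarks count every duplicate as a false positive. The class-margin theory of long-tail detection studies a proxy without duplicates and leaves the difference to non-maximum suppression. This paper analyzes average precision (AP) with duplicates. At every level of achievable AP, we determine how much a polynomial-time detector can guarantee, assuming P ≠ NP. A parameter-free greedy rule is optimal at all levels. It guarantees AP $\ln 2$ when a perfect detector exists and half of the optimum in general. We then show that no loss based on class frequencies, followed by any fixed post-processing, is Bayes consistent. For bounding boxes, we construct a consistent detector that runs in polynomial time at any fixed accuracy. Its error bound does not depend on the class imbalance.

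## 1 Introduction

A theory of detector training should say how to reach the best possible mean average precision (mAP) on unseen images. Cho and Krähenbühl [8] approach this question for long-tailed data. They bound a probabilistic AP through a ranking error, bound that through a margin error, and derive one margin per class from annotation counts. They point out that their AP omits box regression and does not penalize duplicates. They rely on non-maximum suppression (NMS) to remove the duplicates.

Without duplicates, the best detector sorts candidates by their probability of being positive. With duplicates, the value of a detection depends on all detections ranked above it. We show that this changes the problem in three ways.

First, duplicate removal has an exact computational price. We give a function $\phi$ such that greedy rescoring reaches AP $\phi(a)$ whenever any detector reaches $a$ (Theorem 2). Guaranteeing more is NP-hard for masks, at every $a$ (Theorem 3). For $a=1$, every candidate in the hard instances is certainly a positive, so classification is trivial. Still, no efficient method can guarantee more than $\phi(1)=\ln 2\approx0.693$ unless P = NP.

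Second, class frequencies carry too little information. Whatever weights or margins a per-image loss derives from them, it can lose a fixed amount of AP even with infinite data (Theorem 4).

Third, both obstacles can be overcome for boxes. Likelihood training, together with one learned vector of multipliers per class, approaches the Bayes-optimal mAP (Theorem 5). This guarantee includes localization, duplicates and the average over overlap thresholds.

## 2 Related works

**Long-tail detection.** Class-margins [4, 8] and re-weighted losses [23] adapt a classifier to class frequencies. The guarantees in [4, 8] assume that each candidate's label is fixed before the detector ranks it. In our setting the labels depend on the ranking.

**Duplicate removal.** Alternatives to NMS include greedy inference in a probabilistic model [2], Soft-NMS [3], learned suppression [17] and set prediction [7]. Henderson and Ferrari [15] train for mAP through NMS. King [18] illustrates that greedy selection can be suboptimal. Gilg et al. [14] calibrate scores to include the chance of being a duplicate. Our greedy rule is an idealized form of the ideas in [2, 14]. We know of no earlier approximation or consistency theorem for detection AP with duplicates.

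**Optimizing average precision.** Eban et al. [10] write AP as an integral of recall at fixed precision and introduce Lagrange multipliers for a hinge relaxation. We apply this representation to exact hit probabilities. Our box detector combines it with dual updates in the style of [20] and the shifting technique [11, 16].

**Ordered covering.** Greedy is optimal, unless P = NP, for maximum coverage [12], min-sum set cover [13] and minimum entropy set cover [6]. The closest result is that of Cardinal and Dumeunier [5] on power means of part sizes, which includes a tight factor 2. The comparison in Theorem 2 is a probabilistic form of their counting argument. Liu et al. [19] prove hardness of exact optimization for a novelty-aware retrieval metric.

Two further steps are needed here. AP couples all images and is not a sum over parts, so we need a duality that makes it concave. Also, drawing one random element of a hard covering instance as the object gives vanishing AP. We adapt Feige's construction [12] so that every candidate matches exactly one object in every scene.

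## 3 Preliminary

**Detection metrics.** Fix a class. An image $x$ is drawn from a distribution on a finite set. It has a finite pool $B(x)$ of candidate boxes or masks, for example all pixel-aligned boxes. Its *scene* $Y$ is a finite set of ground truth objects, drawn from a finitely supported posterior $P(\cdot\mid x)$. Let $m=E|Y|>0$.

A list $b_1,b_2,\dots$ of candidates, with repetitions allowed, is matched as in COCO and LVIS. An object is *eligible* for $b_i$ if their intersection over union (IoU) is at least $\tau$. In list order, $b_i$ takes the unmatched eligible object of highest IoU, with ties broken in a fixed order. If it finds one, it is a *hit*. Its *hit probability* $q_i$ under $P(\cdot\mid x)$ depends on $b_1,\dots,b_i$.

A detector $D$ maps each image to a finite list with non-increasing scores. It may randomize among finitely many outputs. Each score threshold gives an expected number $u$ of detections and an expected number $T(u)$ of hits. We join these points linearly, starting from the origin. All points of the resulting curve are realized by nested random prefixes of the lists, using one uniform variable per image to break ties.

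**Definition 1 (Average precision).**
$$R(p)=\frac1m\max\{T(u):T(u)\ge pu\},\qquad \mathrm{AP}(D)=\int_0^1R(p)\,dp .$$

This is the area under the interpolated precision-recall curve, integrated along the precision axis. Let $\mathrm{AP}^*=\sup_D \mathrm{AP}(D)$. As in [9], there is no per-image cap on detections, so the classes in mAP can be treated separately. We use a single $\tau$ until Section 4.5.

**Label Cover.** An instance is a simple bipartite graph $(\mathcal V,\mathcal W,\mathcal E)$ with left degree $d$, right degree $t$, and maps $\pi_e:\Sigma\to\Sigma'$. A labeling $\ell$ satisfies $e=(v,w)$ if $\pi_e(\ell_v)=\ell_w$.

**Theorem 1 (Label Cover [1, 12, 22]).** *For every $\delta>0$ there are constants $d,t,|\Sigma|,|\Sigma'|$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of edges.*

## 4 Average Precision with Duplicates

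We summarize a detector by a random variable $Q_D$ and express AP through a concave functional $A$. For every detector $D$ we prove
$$\mathrm{AP}(D)\le A(Q_D),\qquad A(Q_DU)\le \mathrm{AP}(\mathrm{greedy}).$$
Here and below, $U$ is uniform on $[0,1]$ and independent of everything else. Section 4.3 shows that the loss from multiplying by $U$ is unavoidable. Sections 4.4 and 4.5 turn to training.

### 4.1 Profile Bound

The *profile* $Q_D\in[0,1]$ is the hit probability of the detection that finds a random object. Formally,
$$\Pr(Q_D\in I)=\frac1mE\sum_iq_i1_{[q_i\in I]}\qquad\text{for } I\subseteq(0,1],$$
and the remaining mass lies at $0$. For a random variable $Q\in[0,1]$ and $\lambda>0$, let $G_Q(\lambda)=E(1-\lambda/Q)_+$, where $Q=0$ contributes zero. Then $mG_{Q_D}(\lambda)=E\sum_i(q_i-\lambda)_+$. For any function $G\ge0$, define
$$A[G]=\int_0^1\min\Big\{1,\ \inf_{0<\lambda<p}\frac{p\,G(\lambda)}{p-\lambda}\Big\}\,dp,\qquad A(Q)=A[G_Q].\tag{1}$$
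Since $G_Q\le1$, the minimum with $1$ has no effect on $A(Q)$. We call a detector *calibrated* if its scores equal its hit probabilities.

**Lemma 1 (Profile bound).**

1. *If $T(u)-\lambda u\le mG(\lambda)$ for all $u$ and $\lambda>0$, then $\mathrm{AP}(D)\le A[G]$. In particular, $\mathrm{AP}(D)\le A(Q_D)$.*
2. *If $D$ is calibrated, then $\mathrm{AP}(D)=A(Q_D)$.*
3. *$A(Q)$ is concave in the law of $Q$ and monotone in the stochastic order. Also, $A(vQ)=vA(Q)$ for $v\in(0,1]$.*
4. *If $G_n\to G$ pointwise, then $\limsup A[G_n]\le A[G]$.*

*Proof.* For part 1, $T(u)\ge pu$ implies $(1-\lambda/p)T(u)\le T(u)-\lambda u$. The right side is the expected sum of $q_i-\lambda$ over a prefix, which is at most $mG_{Q_D}(\lambda)$.

For part 2, select detections fractionally, with weights $\theta_i\in[0,1]$. Calibration makes $T(u)$ the largest value of $E\sum_i\theta_iq_i$ subject to $E\sum_i\theta_i=u$. Linear programming duality gives
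$$mR(p)=\max_\theta\Big\{E\sum_i\theta_iq_i:E\sum_i\theta_i(q_i-p)\ge0\Big\}=\inf_{\mu>0}E\sum_i\big((1+\mu)q_i-\mu p\big)_+ .$$
Now substitute $\lambda=\mu p/(1+\mu)$.

For part 3, the integrand of $A(Q)$ is an infimum of expectations of non-decreasing functions of $Q$. Scaling follows from $G_{vQ}(\lambda)=G_Q(\lambda/v)$, because the infimum for $Q$ vanishes when $p>1$.

Part 4 follows from the upper semicontinuity of the infimum and the reverse Fatou lemma. ∎

### 4.2 Greedy Bound

The *greedy detector* repeatedly appends a candidate with the largest hit probability and uses that probability as its score. It stops when all hit probabilities are zero.

A new detection hits exactly when some eligible object is still unmatched. Hit probabilities can therefore only fall as the list grows, so greedy is a valid calibrated detector. Each step matches a new object in at least one scene. Hence greedy takes polynomial time when the posterior is an explicit list of scenes.

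**Definition 2 (Approximation curve).** For $a\in(0,1]$,
$$\phi(a)=\inf\{A(QU):Q\in[0,1],\ A(Q)\ge a\}.$$

**Theorem 2 (Greedy bound).** *For any regions and any $\tau$, if some detector has AP at least $a$, then greedy has AP at least $\phi(a)$. Moreover,*
$$\frac a2\le\phi(a)\le a\ln2,\qquad\phi(1)=\ln2,\qquad\lim_{a\to0}\frac{\phi(a)}a=\frac12 .$$

*Proof.* Fix an image, a list $(b_i)$ of a competing detector $D$, and $\lambda>0$. Let $S$ be the greedy prefix with scores at least $\lambda$.

The probability that $S$ leaves unmatched an object eligible for $b_i$ is below $\lambda$, since otherwise the prefix would continue. So with probability at least $(q_i-\lambda)_+$, the detection $b_i$ hits, in its own list, an object that $S$ also matches. Different hits take different objects. Hence $S$ has at least $\sum_i(q_i-\lambda)_+$ expected hits. Averaging and dividing by $m$ gives
$$\Pr(Q_{\rm greedy}\ge\lambda)\ge G_{Q_D}(\lambda)=\Pr(Q_DU\ge\lambda).$$
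By Lemma 1, $\mathrm{AP}(\mathrm{greedy})\ge A(Q_DU)$ and $A(Q_D)\ge \mathrm{AP}(D)$. This proves the first claim.

Concavity and scaling give
$$A(QU)\ge\int_0^1A(vQ)\,dv=\tfrac12A(Q),$$
so $\phi(a)\ge a/2$. Appendix A proves the other properties of $\phi$. ∎

### 4.3 Hardness Bound

Greedy looks at one image at a time and never revises a choice. Even so, no efficient method has a better guarantee.

**Theorem 3 (Hardness bound).** *Fix $a\in(0,1]$, $\varepsilon>0$ and $\tau=1/2$. Given an explicit image distribution, pools of masks, and posteriors, it is NP-hard to distinguish the following cases:*

- *some detector has AP at least $a$;*
- *every detector has AP at most $\phi(a)+\varepsilon$.*

*This holds even if any two objects in a scene have IoU below $1/3$. For $a=1$, it holds for one image in which every candidate always has exactly one eligible object.*

Appendix B gives the proof. Each scene partitions the candidates into $k$ groups of mutual duplicates, and the partition is random. A satisfying labeling gives $k$ candidates that never duplicate each other. If no good labeling exists, any $\beta k$ candidates find at most about $(1-e^{-\beta})k$ objects in expectation. Mixing copies of this image turns any profile $Q$ into $QU$.

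The AP of an explicit detector can be computed to any fixed accuracy in polynomial time. Theorems 2 and 3 therefore identify $\phi$ as the best polynomial-time guarantee, unless P = NP. The posterior is part of the input, so more training data cannot remove this obstacle.

### 4.4 Limits of Class Frequencies

Call a detection method *frequency-based* if the law of its output on $x$ depends only on $x$, $B(x)$, $P(\cdot\mid x)$ and the marginal law of $Y$.

This covers the following pipeline. Take any loss that is a sum over images, with weights or margins computed from annotation statistics. Minimize its expectation over all functions, with a fixed rule for ties. Then apply any fixed per-image post-processing. The Effective Class-Margin loss [8] with NMS and the Hungarian loss [7] are examples.

**Theorem 4 (Inconsistency).** *There are two distributions with the same marginal law of $Y$ and at most one ground truth box per image, such that every frequency-based method has $\mathrm{AP}\le \mathrm{AP}^*-0.006$ at $\tau=1/2$ on one of them.*

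The proof in Appendix C shows that the best boxes for an ambiguous image depend on how difficult the other images are.

### 4.5 A Consistent Box Detector

Let AP now be the average over $J$ thresholds in $[1/2,1]$, with one scored list serving all of them. COCO and LVIS use $J=10$. Let $\hat P$ be a learned posterior, accessed only through its hit probabilities. Its squared Hellinger error
$$h^2=E_x\sum_Y\Big(\sqrt{P(Y\mid x)}-\sqrt{\hat P(Y\mid x)}\Big)^2$$
is at most its excess log-loss.

**Theorem 5 (Consistency for boxes).** *Suppose all regions are axis-aligned boxes. Suppose scenes under $P$ and $\hat P$ have at most $k$ objects, with pairwise IoU at most $\rho<1$. For every $\varepsilon>0$ there are a constant $\kappa=\kappa(\varepsilon,J,\rho)$ and an algorithm with the following guarantee. Given $\hat P$ and at least $\kappa k/m$ fresh unlabeled images, it returns a detector $\hat D$ with*
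$$E\,\mathrm{AP}(\hat D)\ge \mathrm{AP}^*-\varepsilon-13\sqrt{kh^2/m}.$$
*Fitting and running $\hat D$ take $O((|B(x)|+1)^\kappa)$ operations and model queries per image.*

The exponent does not depend on $k$. Theorem 3 rules out such a result for masks unless NP has randomized polynomial-time algorithms. Appendix D gives the construction.

**Corollary 1 (Long-tail bound).** *Under these assumptions, let $\hat P$ for each class $c\in C$ maximize the likelihood of $n$ labeled images over a finite family $\mathcal M_c$ that contains the true posterior. Let $n_c$ be the expected number of training objects of class $c$. Then*
$$\mathrm{mAP}^*-E\,\mathrm{mAP}(\hat D)\le\varepsilon+\frac{19}{|C|}\sum_{c\in C}\sqrt{\frac{k(1+\ln|\mathcal M_c|)}{n_c}} .$$

*Proof.* Apply Markov's inequality to the square root of the likelihood ratio. A fixed model with error $h^2$ fits at least as well as the truth with probability at most $(1-h^2/2)^n$. The selected model thus has $\Pr(h^2>s)\le|\mathcal M_c|e^{-ns/2}$, so $Eh^2\le2(1+\ln|\mathcal M_c|)/n$. Theorem 5, Jensen's inequality and $n_c=nm$ give the claim. ∎

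Neither the number of background candidates nor the negative-to-positive ratio appears in this bound.

## 5 Conclusion

With duplicates, optimizing AP no longer reduces to classifying candidates. For general candidate pools, greedy rescoring gives the best efficient guarantee at every level of AP. For boxes, the optimum can be approached, but it requires information beyond class frequencies.

These are worst-case results. The hard masks are artificial, and between its endpoints $\phi$ is given only by a variational formula. The exponent in Theorem 5 is far too large for practical use. A practical consistent decoder remains open.

## A The Approximation Curve

Direct integration gives $G_U(\lambda)=1-\lambda+\lambda\ln\lambda$ for $\lambda\le1$, and $G_U(\lambda)=0$ otherwise. Equivalently,
$$G_U(\lambda)=\max_{\beta\ge0}\,(1-e^{-\beta}-\lambda\beta).\tag{2}$$

**The value at one.** For $p=(1-e^{-\beta})/\beta$, Equation (2) gives $G_U(\lambda)\ge(1-e^{-\beta})(1-\lambda/p)$. Equality holds at $\lambda=e^{-\beta}<p$, so the integrand in (1) equals $1-e^{-\beta}$. Integrating by parts,
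$$A(U)=\int_0^\infty\frac{e^{-\beta}-e^{-2\beta}}{\beta}\,d\beta=\ln2 .$$
Since $A(1)=1$, the constant $Q=a$ shows $\phi(a)\le a\ln2$.

If $A(Q)=1$, then $G_Q(\lambda)\ge1-\lambda/p$ for all $\lambda<p<1$. Hence $G_Q(1/2)\ge1/2$, which forces $Q=1$ almost surely. Thus $\phi(1)=\ln2$.

**The limit at zero.** Let $Q$ have density $\eta q^{-2}$ on $[\eta,1]$ and mass $\eta$ at zero. Then
$$G_{QU}(\lambda)=E\,G_U(\lambda/Q)\le\frac\eta\lambda\int_0^1G_U=\frac{\eta}{4\lambda}.$$
Taking $\lambda=p/2$ in (1) gives $A(QU)\le\eta(1+\ln(1/\eta))$.

For $p\ge2\eta$, put $c=p/(2-p)$ and $r=\Pr(Q\ge c)=2\eta(1/p-1)$. Then $E[1_{[Q\ge c]}/Q]=r/p$, so $G_Q(\lambda)\ge r(1-\lambda/p)$. The integrand of $A(Q)$ is thus at least $r$, and
$$A(Q)\ge2\eta\Big(\ln\frac1{2\eta}-1\Big).$$
Hence $A(QU)/A(Q)\to1/2$ as $\eta\to0$. Replacing $Q$ by $vQ$ preserves this ratio and reaches every smaller value of $A(Q)$. Therefore $\phi(a)/a\to1/2$. ∎

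## B Hardness Bound

**Lemma 2.** *For every $\eta\in(0,1)$ there is a $\delta>0$ with the following property. A Label Cover instance from Theorem 1 can be converted in polynomial time into one image whose scenes all have $k$ objects, such that:*

1. *Objects in a scene have IoU below $1/3$, and every candidate always has exactly one eligible object.*
2. *If the instance is satisfiable, some list of $k$ candidates always has $k$ hits.*
3. *If its value is at most $\delta$, then for every $\beta\ge0$, a list of length $\beta k$ has at most $(1-e^{-\beta}+\eta)k$ expected hits.*

*Proof.* Let $k=|\mathcal E|$. Number the edges at each left vertex by $i(e)\in\mathbb Z_d$ and at each right vertex by $j(e)\in\mathbb Z_t$. A *slot* is a pair $(v,i)\in\mathcal V\times\mathbb Z_d$. A candidate is a slot together with a label in $\Sigma$. Objects are indexed by $\mathcal W\times\mathbb Z_t$. There are $k$ slots and $k$ objects.

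**Scenes.** Draw pairwise independent uniform shifts $\alpha_v\in\mathbb Z_d$ and an independent uniform function $g:\Sigma'\to\mathbb Z_t$. The edge $e=(v,w)$ *uses* the slot $(v,i(e)+\alpha_v)$. This is a bijection between edges and slots. Assign the candidate with label $\ell$ in that slot to the object
$$\big(w,\ j(e)+g(\pi_e(\ell))\big).$$

To generate the shifts, write $v$ with $\lceil\log_2|\mathcal V|\rceil$ bits $v_s$. Set $\alpha_v=\xi_0+\sum_sv_s\xi_s$, with independent uniform $\xi_0,\xi_1,\ldots\in\mathbb Z_d$. The difference of two shifts contains some $\pm\xi_s$ and omits $\xi_0$, which gives pairwise independence. Since $d,t,|\Sigma'|$ are constant, there are polynomially many scenes.

**Masks.** Let there be $c$ candidates. Each consists of a common core of $c$ pixels and one pixel of its own. An object consists of the core, the pixels of its assigned candidates, and private padding that brings its size to $2c+2$.

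A candidate has IoU $(c+1)/(2c+2)=1/2$ with its assigned object and $c/(2c+3)$ with every other object. Two objects have IoU $c/(3c+4)$. This proves part 1. The number of hits of a list is the number of distinct objects to which its candidates are assigned.

**Satisfiable instances.** In every slot $(v,i)$, take the label $\ell_v$ of a satisfying labeling. At $w$, these candidates are assigned to $(w,j(e)+g(\ell_w))$. The indices $j(e)$ run through $\mathbb Z_t$, which proves part 2.

**Instances of value at most $\delta$.** One can always satisfy one edge per right vertex, so $1/t\le\delta$. Fix a list of length $\beta k$. Let $S_e$ be its set of labels in the slot used by $e$. Define
$$z_{w,r}=\frac1t\big|\{e\ni w:r\in\pi_e(S_e)\}\big|,\qquad\beta_w=\sum_rz_{w,r},\qquad\theta_w=\max_rz_{w,r}.$$
Given the shifts, each object at $w$ is missed with probability $\Pi_w=\prod_r(1-z_{w,r})$, because the values $g(r)$ are independent.

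For $0\le z\le\theta<1$ we have $1-z\ge e^{-z/(1-\theta)}$. Together with weighted AM-GM, this gives
$$e^{-\beta_w}\le\Pi_w^{1-\theta_w}\le\Pi_w+\theta_w .$$
The resulting bound $e^{-\beta_w}\le\Pi_w+\theta_w$ is trivial if $\theta_w=1$. Average over the shifts and a uniform $w$. Since $E\beta_w\le\beta$, Jensen's inequality bounds the expected fraction of objects found by $1-e^{-\beta}+E\theta_w$.

It remains to bound $E\theta_w$. Fix an integer $K\ge1$ and empty all slots with more than $K$ labels. They form at most a $\beta/K$ fraction of the slots, so this lowers $E\theta_w$ by at most $\beta/K$. Let $z'_{w,r}$ be the new fractions and $\bar z_{w,r}$ their means over the shifts.

The edges at $w$ have distinct left endpoints, and each contributes to at most $K$ values of $r$. Pairwise independence gives
$$\sum_r\operatorname{Var}(z'_{w,r})\le K/t\le K\delta .$$

Now label each $w$ by a maximizer of $\bar z_{w,r}$. Label each $v$ by choosing a uniform slot at $v$ and a uniform remaining label in it, or any label if the slot is empty. The expected satisfied fraction is at least $E_w\max_r\bar z_{w,r}/K$. Hence $E_w\max_r\bar z_{w,r}\le K\delta$.

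Finally, $\max_rz'_{w,r}\le\max_r\bar z_{w,r}+\big(\sum_r(z'_{w,r}-\bar z_{w,r})^2\big)^{1/2}$. Combining these bounds,
$$E\theta_w\le\beta/K+K\delta+\sqrt{K\delta}.$$
Choose $K\ge2\ln(1/\eta)/\eta$, and then $\delta$ so that the last two terms sum to at most $\eta/2$. This proves part 3 for $\beta\le\ln(1/\eta)$. For larger $\beta$, the claimed bound exceeds $k$. ∎

*Proof of Theorem 3.* Choose $Q$ with $A(Q)\ge a$ and $A(QU)<\phi(a)+\varepsilon$. For $a=1$, take $Q=1$. We may assume that $Q$ takes finitely many positive rational values $c_j$ with rational probabilities $\nu_j$. Indeed, such variables approximate $Q$ in law while dominating it stochastically, and parts 3 and 4 of Lemma 1 preserve both inequalities. By part 4, fix $\eta>0$ with $A[G_{QU}+\eta]\le\phi(a)+\varepsilon$.

Create one copy of the image from Lemma 2 for each $j$. Copy $j$ has probability $\nu_j/(Zc_j)$, where $Z$ normalizes. Its scene is drawn as in the lemma with probability $c_j$ and is empty otherwise. Then $m=k/Z$.

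In the satisfiable case, use the list from Lemma 2 with score $c_j$ on copy $j$. This detector is calibrated and has profile $Q$, so its AP is $A(Q)\ge a$.

In the other case, Lemma 2 and Equation (2) show that every detector satisfies
$$\frac{T(u)-\lambda u}{m}\le\sum_j\nu_j\max_{\beta\ge0}\Big(1-e^{-\beta}+\eta-\frac{\lambda\beta}{c_j}\Big)=G_{QU}(\lambda)+\eta .$$
Part 1 of Lemma 1 bounds its AP by $\phi(a)+\varepsilon$. ∎

## C Limits of Class Frequencies

Take four unit squares with horizontal offsets $0,\frac23,\frac43,2$. An *ambiguous* image contains exactly one of them, with probabilities $0.2,0.3,0.3,0.2$. The pool is any finite set of boxes that includes the squares and the three unions of adjacent squares.

Each union has IoU $3/5$ with its two squares. No box can match two non-adjacent squares, because it would need half its area in each and a gap separates them.

Two lists matter. List I is the middle union followed by the outer squares, with hit probabilities $(0.6,0.2,0.2)$. List II consists of the left and right unions, with $(0.5,0.5)$.

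If a list contains the value $0.6$, its sum $\sum_i(q_i-\lambda)_+$ is at most that of list I. Otherwise its values are at most $0.5$ and total at most $1$. Its sum is then at most $(1-2\lambda)_+$, which is that of list II.

For $c\in\{0.2,0.5\}$, define a distribution $P_c$. The ambiguous image has probability $1/6$. A second image has probability $1/(6c)$. It contains the first square with probability $c$ and nothing otherwise. An empty image takes the remaining probability. The law of $Y$ does not depend on $c$.

A frequency-based method therefore produces a list containing the value $0.6$ on the ambiguous image with the same probability $\theta$ under both distributions. Let $F_c(\theta)$ be the AP of the calibrated detector that uses list I with probability $\theta$, list II otherwise, and the first square on the second image. By Lemma 1, the method has AP at most $F_c(\theta)$, and $F_c$ is concave.

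Measure counts in units of $1/6$, so that $m=2$. A segment of slope $q$ from $(u_0,T_0)$ to $(u_1,T_1)$ contributes
$$\int\frac Tu\,dT=q(T_1-T_0)+q(T_0-qu_0)\ln\frac{u_1}{u_0}$$
to $2F_c$. The logarithmic term is absent on the first segment. This gives:

| $c$ | $\theta$ | Vertices after the origin | $F_c(\theta)$ |
|---|---|---|---|
| 0.2 | 0.25 | (0.25, 0.15), (1.75, 0.9), (7.25, 2) | 0.4328… |
| 0.2 | 0.6 | (0.6, 0.36), (1.4, 0.76), (7.6, 2) | 0.4259… |
| 0.5 | 0.6 | (0.6, 0.36), (3.4, 1.76), (4.6, 2) | 0.5406… |
| 0.5 | 1 | (1, 0.6), (3, 1.6), (5, 2) | 0.5485… |

If $\theta\ge0.6$, concavity gives $F_{0.2}(\theta)\le F_{0.2}(0.6)<F_{0.2}(0.25)-0.006$. If $\theta\le0.6$, it gives $F_{0.5}(\theta)\le F_{0.5}(0.6)<F_{0.5}(1)-0.006$. This proves Theorem 4. ∎

## D A Consistent Box Detector

Let $W(D)=m\,\mathrm{AP}(D)$ be the unnormalized area. Define $\hat W$ and $\hat m$ in the same way under $\hat P$, keeping the image distribution. Put $\Delta=\sqrt{2kh^2/m}$.

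**Lemma 3 (Stability).** *Every detector satisfies $|W-\hat W|\le2\Delta(2+\Delta)m$. Also, $\hat m\le(2+\Delta^2)m$.*

*Proof.* It suffices to treat one IoU threshold. Fix an image and a list. The vector of hit indicators is non-negative and has squared norm at most $k$. Splitting $P-\hat P$ into positive and negative parts gives $\sum_i(q_i-\hat q_i)^2\le2k\,\mathrm{TV}^2$, where TV is the total variation distance between the posteriors. Moreover, $E\,\mathrm{TV}^2\le h^2$.

The slope $f=T'$ averages the $q_i$ at each score. Hence $\|f\|_2^2\le m$, and Jensen's inequality gives $\|f-\hat f\|_2^2\le\Delta^2m$.

Let $Hf(u)=\sup_{v\ge u}\frac1v\int_0^v|f|$. This is the interpolated precision, so $W=\int f\,Hf$. The operator $H$ is sublinear, and $Hf$ is at most the running average of the decreasing rearrangement of $|f|$. Hardy's inequality gives $\|Hf\|_2\le2\|f\|_2$. Therefore
$$|W-\hat W|\le2(\|f\|_2+\|\hat f\|_2)\|f-\hat f\|_2\le2\Delta(2+\Delta)m .$$
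The bound on $\hat m$ follows from $\hat P\le2P+2\big(\sqrt P-\sqrt{\hat P}\big)^2$. ∎

**Lemma 4 (Deletion).** *Deleting detections from a list never turns a remaining hit into a miss.*

*Proof.* We show by induction that, at each position, the shortened list has matched a subset of the objects matched by the full list. Suppose a detection takes $y$ in the shortened list. In the full list, either $y$ is already matched, or it is also the best available object and is matched now. Thus any object available to a detection in the full list is available in the shortened one. ∎

**Lemma 5 (Cells).** *For every integer $s\ge2$, one can randomly discard boxes and partition the rest into cells such that:*

1. *Each box is discarded with probability at most $4/s$.*
2. *No object is eligible for boxes in two different cells.*
3. *In any scene, at most $K=K(s,\rho)$ objects are eligible for boxes in a given cell.*

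*Proof.* On each axis, draw independent uniform offsets $o,o'\in\mathbb Z_s$. Consider a box with length $w$ and center $c$ on that axis. Discard it if $\lfloor\log_4w\rfloor\equiv o$. Otherwise, let $a$ be the next integer above $\lfloor\log_4w\rfloor$ that is congruent to $o$. Discard the box also if $\lfloor c/4^a\rfloor\equiv o'$. Otherwise, let $b$ be the next integer above $\lfloor c/4^a\rfloor$ that is congruent to $o'$. The pairs $(a,b)$ on both axes name the cell. A union bound gives part 1.

The IoU of two boxes is at most the IoU of their projections on either axis. Suppose one object is eligible for two surviving boxes. On each axis, both contain the object's midpoint, and their lengths differ by a factor of at most $4$. Their values of $\lfloor\log_4w\rfloor$ differ by at most one, so they share $a$. Their centers then differ by less than $4^a$, so they share $b$. This proves part 2.

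For part 3, rescale each axis by $4^{-a}$ and translate, which preserves IoU. The eligible objects now have side lengths in $[4^{-s},2]$ and centers in a bounded window depending only on $s$. On this compact set, IoU is continuous and equals $1$ on the diagonal. The size of a family with pairwise IoU at most $\rho$ is therefore bounded in terms of $s$ and $\rho$. ∎

*Proof of Theorem 5.* The bound is trivial if $\Delta>1/9$, so assume $\Delta\le1/9$. Then $\hat m\le3m$. Until the last paragraph, all hit probabilities and recalls refer to $\hat P$. Fix any competing detector $D$.

**Score levels.** Let $L=\lceil36/\varepsilon\rceil$ and $M=JL$. Use indices $j=(\tau,l)$ with $1\le l\le L$, and put $p_j=l/L$. Let $\sigma$ be a bijection from these indices to $\{1,\dots,M\}$.

For a detector with scores in $\{1,\dots,M\}$, let $N_j$ be the expected number of detections with score at least $\sigma(j)$. Let $T_j$ be their expected number of hits at threshold $\tau$. For the count vector $c_\sigma=(N_j,T_j)_j$, define
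$$V_\mu(c_\sigma)=\frac1M\sum_j\big(T_j+\mu_j(T_j-p_jN_j)\big),\qquad F(c_\sigma)=\min_{\mu\in[0,L]^M}V_\mu(c_\sigma).$$

The $j$-th term of $F$ is $T_j-L(p_jN_j-T_j)_+$. If it is positive, then $T_j/N_j\ge l/(L+1)$. The term is thus at most $\hat mR_\tau(l/(L+1))$. Since $R_\tau$ is non-increasing, every such detector satisfies
$$F(c_\sigma)\le(1+1/L)\hat W\le\hat W+\hat m/L.\tag{3}$$

Conversely, choose nested random prefixes of $D$ that attain the values $R_\tau(p_j)$. Let $\sigma^*$ order them so that shorter prefixes have higher levels. Give each detection the highest level whose prefix contains it, and drop it if there is none. The new detector has $T_j\ge p_jN_j$ for all $j$. Hence it has $N_j\le L\hat m$ and $F\ge\hat W(D)-\hat m/L$.

**Pruning.** Draw cells with $s=4L^2$. Delete all discarded detections, and all detections whose hit probability is below $L^{-3}$ at every threshold. By Lemma 4, each $T_j$ falls by at most $2\hat m/L^2$, and no $N_j$ rises. Each term of $F$ is non-decreasing and $(L+1)$-Lipschitz in $T_j$. The resulting detector $D^\circ$ therefore satisfies
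$$F(c_{\sigma^*}(D^\circ))\ge\hat W(D)-5\hat m/L.\tag{4}$$

Call a scored list within a cell *admissible* if each detection has hit probability at least $L^{-3}$ at some threshold. By Lemmas 4 and 5, $D^\circ$ uses only admissible lists. Each has length at most $JL^3K$. Any choice of admissible lists on $x$ has total length at most $JL^3\hat m_x$, where $\hat m_x\le k$ is the model's expected object count on $x$.

**Decoding.** Given $\sigma$ and $\mu$, the detector $D_{\sigma,\mu}$ draws cells and enumerates the admissible scored lists in each. It picks the list with the largest contribution to $V_\mu$ in each cell. It then merges these lists by score, keeping their internal orders. Cells do not interact and $V_\mu$ is additive, so for every $\mu$,
$$V_\mu(c_\sigma(D_{\sigma,\mu}))\ge V_\mu(c_\sigma(D^\circ))\ge F(c_\sigma(D^\circ)).\tag{5}$$
Each cell has at most $(M|B(x)|+1)^{JL^3K}$ scored lists to check. This gives the stated running time.

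**Learning the multipliers.** Constants in $O(\cdot)$ now depend only on $L$ and $J$. Let $x_1,\dots,x_n$ be the unlabeled images, and put $\zeta=\sqrt{k\hat m/n}$. Run the following procedure for each of the $M!$ orders $\sigma$, starting from $\mu_1=0$.

At step $t$, apply $D_{\sigma,\mu_t}$ to $x_t$ and record its count vector $c_t$ under $\hat P(\cdot\mid x_t)$. Update $\mu_t$ by projected gradient descent on the affine function $\mu\mapsto V_\mu(c_t)$. Let $\bar c_\sigma$ be the average of the $c_t$. Let $\bar D_\sigma$ be the uniform mixture of the detectors $D_{\sigma,\mu_t}$. Return as $\hat D$ the mixture with the largest $F(\bar c_\sigma)$.

The length bound gives $E\|c_t\|^2=O(k\hat m)$. With adaptive step sizes, projected gradient descent on a convex set of diameter $\Lambda$ has regret at most $\Lambda(2\sum_t\|\nabla_t\|^2)^{1/2}$, where $\nabla_t$ are the gradients [21]. The conditional mean of $c_t$ given the past is $c_\sigma(D_{\sigma,\mu_t})$. Equation (5) thus gives
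$$E\,F(\bar c_{\sigma^*})\ge F(c_{\sigma^*}(D^\circ))-O(\zeta).$$

For each $\sigma$, the vector $\bar c_\sigma-c_\sigma(\bar D_\sigma)$ is an average of martingale differences, so its expected norm is $O(\zeta)$. The function $F$ is Lipschitz and there are only $M!$ orders. Selecting the empirical best order therefore costs another $O(\zeta)$. With (3) and (4),
$$E\,\hat W(\hat D)\ge\hat W(D)-6\hat m/L-O(\zeta)\ge\hat W(D)-\varepsilon m,$$
provided $n\ge\kappa k/m$ and $\kappa$ is large enough.

Finally, apply Lemma 3 to both $D$ and $\hat D$. This costs at most $4\Delta(2+\Delta)m\le9\Delta m\le13m\sqrt{kh^2/m}$. Divide by $m$ and take the supremum over $D$. ∎
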